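# Learning the Riemannian Metric from Sparse Longitudinal Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intrinsic methods for manifold-valued longitudinal data take the Riemannian metric as given, although their output depends on it. We study recovery of the metric from three visits per subject, in the usual model where independent errors are added in the tangent space at the mean. If the latent process is bounded with full-dimensional support and the errors have an unknown regular density, the data determine the mean function and the covariance tensor. For a mean curve in general position they also determine the Levi-Civita connection, and they determine the metric up to scale if the holonomy is irreducible or the errors are isotropic.

For isotropic Gaussian errors we construct an explicit estimator. We assume a smooth nonpositively curved metric with growth bounds, a mean curve in general position, and a bounded nondegenerate process whose three-point distributions have $\beta$ derivatives in time. The minimax error for the metric is then $n^{-\beta/(2\beta+1)+o(1)}$ in every dimension $d\ge2$. A covariance smoother built on the learned metric attains the rate $n^{-\beta/(2\beta+2)}$, and differs by a term of smaller order from the smoother that knows the metric and the mean.

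## 1. Introduction

Functional data analysis now extends to curves with values in a Riemannian manifold. Dai and Müller (2018) and Lin and Yao (2019) treat fully observed curves. Dai, Lin and Müller (2021) and Shao, Lin and Yao (2022) treat curves seen with error at a few random times, and Chang and Hu (2026) give a minimax theory. A leading example is a longitudinal study of diffusion tensors, which are symmetric positive-definite (SPD) matrices.

A central aim of Shao, Lin and Yao (2022) is to free the analysis from arbitrary choices. Their covariance vector bundle removes the dependence on a parameterization, a frame and an embedding. The choice of metric remains. For SPD matrices, the affine-invariant (Moakher, 2005), Log-Euclidean (Arsigny et al., 2007) and Log-Cholesky (Lin, 2019) metrics lead to different means, covariances and principal components. This raises a question: *do sparse longitudinal data determine the metric, and what does it cost not to know it?*

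The question is difficult because no distance, geodesic or individual trajectory is observed. The mean itself is defined through the unknown metric. The errors are not small, so their local covariance does not reveal the metric. We answer the question within the observation model of Shao, Lin and Yao (2022), for a fixed number $m\ge3$ of visits.

- First, under regularity conditions on the unknown latent and error laws, the data determine the exponential maps along the mean curve. If this curve is in general position, these maps determine the connection, also at points away from the curve. Irreducible holonomy or isotropic errors then give the metric up to scale (Theorem 2.1).
- Second, for isotropic Gaussian errors and nonpositive curvature, the metric solves an explicit linear system computed from the law of three visits (Proposition 3.1).
- Third, in that setting and under the smoothness and nondegeneracy conditions of Section 4, the resulting estimator attains the minimax exponent $\beta/(2\beta+1)$ (Theorems 4.1 and 4.2). The lower bound already holds for constant metrics. In terms of the exponent, a curved geometry is therefore no harder to learn than a single inner product.
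- Fourth, under the same conditions, learning the metric has a negligible effect on covariance smoothing (Theorem 4.3). For $\beta=2$ the rate is $n^{-1/3}$, which is the sparse-design rate of Shao, Lin and Yao (2022) for a known metric.

Data-driven metrics have been considered before. Dryden, Pennec and Peyrat (2010) and Petersen and Müller (2016) select within one-parameter families. Gruffaz et al. (2021) fit push-forwards of a Euclidean metric in a longitudinal mixed model. Singer and Coifman (2008) use short bursts of a diffusion, and Fefferman et al. (2020) reconstruct a manifold from observed noisy distances. We are not aware of earlier identification or minimax results for an unknown curved metric under sparse longitudinal sampling.

Several of our tools have precedents. The use of three conditionally independent measurements follows Hu and Schennach (2008); see also Vandermeulen and Scott (2019). Gresele et al. (2019) and Khemakhem et al. (2020) identify a single nonlinear mixing map, which is the analogue of the first step of our argument. Ratios of derivatives identify transformation models in Horowitz (1996), and differentials of distance functions identify metrics in Katchalov, Kurylev and Lassas (2001). A single exponential map does not determine curvature. What we add is that the maps at different times together determine the geometry, and that pooling them estimates it faster than the covariance surface is smoothed.

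Section 2 treats identification, Section 3 describes the estimators, and Section 4 gives their asymptotic properties. All proofs are in the supplementary material at the end.

## 2. Identification of the geometry

### 2.1. Preliminaries

Let $\mathcal M$ be a known connected smooth manifold of dimension $d\ge2$. Let $g$ be a complete smooth metric with distance $d_g$ and Levi-Civita connection $\nabla$. Where $\mathrm{Exp}_p$ is a diffeomorphism, with inverse $\mathrm{Log}_p$, the *radial field* from $p$ is $V(\mathrm{Exp}_pz)=(D\mathrm{Exp}_p)_zz$. It satisfies
$$\nabla_VV=V,\qquad g\big(V,(D\mathrm{Exp}_p)_zw\big)=g_p(z,w).\tag{1}$$
The first identity holds because the integral curves of $V$ are $s\mapsto\mathrm{Exp}_p(e^sz)$. The second is the Gauss lemma.

A *Hadamard manifold* is complete, simply connected and nonpositively curved. There every $\mathrm{Exp}_p$ is a global diffeomorphism, and $d_g^2(p,\cdot)/2$ has gradient $V(y)=-\mathrm{Log}_yp$ and Hessian at least $g$. See Lee (2018) for these facts.

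### 2.2. Riemannian functional data

Let $X$ be an $\mathcal M$-valued process on $[0,1]$ with Fréchet mean function $\mu$. Put $U(t)=\mathrm{Log}_{\mu(t)}X(t)$, so that $\mathbf EU(t)=0$. For $n$ independent subjects we observe $(T_{ij},Y_{ij})$, $1\le j\le m$, where
$$Y_{ij}=\mathrm{Exp}_{\mu(T_{ij})}\{U_i(T_{ij})+\varepsilon_{ij}\}.\tag{2}$$
Given the times, the errors are independent of each other and of $X_i$. An error at time $t$ has the law of a centered vector $\varepsilon(t)\in T_{\mu(t)}\mathcal M$, and $Y(t)$ denotes a generic observation at time $t$. The covariance tensor is
$$\mathcal C(s,t)=\mathbf E\{U(s)\otimes U(t)\}.$$
Lowering one index with $g$ gives the covariance function of Shao, Lin and Yao (2022). Model (2) is theirs, except that $g$ is now unknown.

**Assumption 2.1.** The number $m\ge3$ is fixed. The times are i.i.d. and independent of the trajectories, with a density between $1/L$ and $L$ on $[0,1]$.

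**Assumption 2.2.** For every $t$:

(a) $\mathrm{Exp}_{\mu(t)}$ maps an open set containing the support of $U(t)+\varepsilon(t)$ diffeomorphically onto an open set containing the support of $Y(t)$.

(b) The support of $U(t)$ is the closure of a bounded connected open set $\Omega_t\ni0$.

(c) $\varepsilon(t)$ has a continuous density $f_t$ with finite Fisher information, that is, $\sqrt{f_t}\in H^1$. The set $P_t=\{f_t>0\}$ is connected and contains $0$. On $P_t$, $\log f_t$ is $C^2$, with nonsingular Hessian on a dense subset.

In addition, $\mu$ is continuous, $U$ is continuous in probability, and the law of $\varepsilon(t)$ is weakly continuous in $t$.

Part (c) covers nondegenerate Gaussian laws, as well as compactly supported densities such as those proportional to $(a^2-|z|^2)_+^2$. There is no restriction on the sign of the curvature.

### 2.3. What the observations determine

Let $\mathcal D_t=\mathrm{Exp}_{\mu(t)}(\Omega_t+P_t)$, an open set that contains $Y(t)$ almost surely. Let $V_t$ be the radial field from $\mu(t)$, and put
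$$\mathcal V(y)=\{V_t(y):y\in\mathcal D_t\}\subset T_y\mathcal M.$$
These are the velocities with which geodesics from the mean curve arrive at $y$. We call the errors *isotropic* if their covariance in a $g$-orthonormal basis is $\sigma^2I$, with $\sigma$ not depending on $t$.

**Theorem 2.1.** *Suppose that two models (2), with metrics $g$ and $g'$, satisfy Assumptions 2.1 and 2.2 and give the same law of the observations. Then they have the same mean function, covariance tensor, error laws and sets $\mathcal V(y)$. Their exponential maps at $\mu(t)$ agree on $\Omega_t+P_t$. Moreover:*

(a) *If no nonzero quadratic form vanishes on $\mathcal V(y)$, the two Levi-Civita connections agree at $y$. If this holds on a dense subset of a connected open set $\mathcal G$, then $\nabla g'=0$ on $\mathcal G$. If in addition $(\mathcal G,g)$ has irreducible holonomy, then $g'$ is a constant multiple of $g$ on $\mathcal G$.*

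(b) *If both models have isotropic errors and $\mathcal V(y)$ spans $T_y\mathcal M$, then $g_y/\sigma^2=g'_y/\sigma'^2$.*

**Remark 2.1.** On a Hadamard manifold with $f_t>0$ everywhere, the condition in (a) is generic. Fix $y$. Since $\mathrm{Log}_y$ is a diffeomorphism, the tensors $\mathrm{Log}_yp_i\otimes\mathrm{Log}_yp_i$ form a basis of the symmetric tensors for almost every choice of $d(d+1)/2$ points $p_i$. Apply this to a countable dense set of $y$. For almost every choice of the points, every mean curve through them satisfies the condition on a dense set.

**Remark 2.2.** Some condition on the mean curve is necessary. For $d\ge3$, give $\mathbb R\times\mathbb R^{d-1}$ a product metric whose second factor is either Euclidean or hyperbolic in normal coordinates. Along $\mu(t)=(t,0)$ the two metrics have the same inner products and exponential maps, so they generate the same data. Errors are also necessary: a bounded process observed exactly satisfies (2) for every Hadamard metric.

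Identification is also possible in a model with errors centered at the trajectory.

**Proposition 2.1.** *Let $\mathcal M$ be compact and let Assumption 2.1 hold. Suppose that $X$ is continuous in probability and that some $X(t)$ has a density bounded away from zero and infinity. In place of (2), let the observations be conditionally independent draws from the heat kernel of $e^{\Delta_g}$ started at $X_i(T_{ij})$. Then the law of two visits determines $g$.*

## 3. Estimation

From now on, model (2) holds with isotropic Gaussian errors, and $(\mathcal M,g)$ is a Hadamard manifold identified with $\mathbb R^d$ by a known chart. For SPD matrices the matrix logarithm is such a chart. Only $g/\sigma^2$ affects the data, so we normalize $\sigma=1$.

We regard $g(y)$ as a matrix. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\nabla$ and $D$ for coordinate gradients and Jacobians. The logarithm in the orthonormal frame $g(p)^{-1/2}$ is
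$$Z(p,y)=g(p)^{1/2}\mathrm{Log}_py=-\tfrac12g(p)^{-1/2}\nabla_pd_g^2(p,y).\tag{3}$$
Put $Z_t=Z(\mu(t),\cdot)$. We express $U$ in this frame, so that $\mathcal C(s,t)=\mathbf E\{U(s)U(t)^\top\}$.

Let $p_{t_1,t_2,t_3}$ be the joint density of three visits at the given times. For $b>0$ and a generic design time $T$, define
$$q_t=b^{-1}\mathbf E\big[1_{|T-t|\le b}\,p_{t,t,T}\big],\qquad \ell=\log q_t.$$
Write $\ell_j=\nabla_{y_j}\ell$ and $\ell_{3j}=D_{y_j}\nabla_{y_3}\ell$, all evaluated at $(y,0,0)$. Where $\ell_{32}$ is invertible, set
$$A(y)=\ell_{32}^{-1}\ell_{31},\qquad W(y)=\ell_2-A^{-\top}\big(\ell_1-\nabla\log|\det A|\big),\qquad G(y)=DW(y).\tag{4}$$

**Proposition 3.1.** *Let $U$ be bounded and $B=DZ_t(0)$. Where $\ell_{32}$ is invertible,*
$$A=B^{-1}DZ_t,\qquad W=B^\top Z_t+c_t$$
*for a constant vector $c_t$. Extend $A$, $W$ and $G$ to $\mathbb R^d$ by these formulas. Then $c_t=\mathbf EW(Y(t))$, and*
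$$V_t=G^{-1}(W-c_t),\qquad \alpha_t:=A^\top(W-c_t)=gV_t.\tag{5}$$

Thus each time $t$ supplies a linear equation $g(y)V_t(y)=\alpha_t(y)$ for the same matrix $g(y)$. No deconvolution of the latent law is required. We estimate these equations and solve them by least squares.

Fix an integer $\beta\ge1$ and a small $\eta>0$, and put
$$h=\lceil n^{1/(2\beta+1)}\rceil^{-1},\qquad h_{\mathcal C}=\lceil n^{1/(2\beta+2)}\rceil^{-1},\qquad b=n^{-\eta}.$$
Let $K$ be a smooth function supported in the unit ball of $\mathbb R^d$, with integral one and vanishing moments of orders $1,\dots,\lceil2/\eta\rceil$. Write $K_b=b^{-d}K(\cdot/b)$. The notation $[\,\cdot\,]_n$ means entrywise truncation to $[-n^\eta,n^\eta]$. Undefined expressions are set to zero.

Time is smoothed by piecewise polynomials. Partition $[0,1]$ or $[0,1]^2$ into equal cells, and fit a polynomial of degree $\beta-1$ by least squares in each cell. The fitted value at $\tau$ is linear in the responses, and we call its coefficients the *weights at $\tau$*. They are set to zero if the fit is not unique or their absolute sum exceeds $\log n$. Let $t_k$ be the midpoints of the intervals of length $h$.

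*Step 1.* Let $w_{ik}$ be the weights at $(t_k,t_k)$ for the points $(T_{i1},T_{i2})$, $i\le n/2$, with cell side $h$. Define
$$\hat q_k(y_1,y_2,y_3)=\sum_{i\le n/2}w_{ik}\,b^{-1}1_{|T_{i3}-t_k|\le b}\prod_{j=1}^3K_b(y_j-Y_{ij}).$$
Substitute $\hat q_k$ into (4), and then truncate the three results to obtain $\hat A_k,\hat W_k,\hat G_k$.

*Step 2.* Let $v_{ik}$ be the weights at $t_k$ for the points $T_{i1}$, $i>n/2$, with cell side $h$. Define
$$\hat c_k=\Big[\sum_{i>n/2}v_{ik}\hat W_k(Y_{i1})\Big]_n,\quad \hat V_k=\big[\hat G_k^{-1}(\hat W_k-\hat c_k)\big]_n,\quad \hat\alpha_k=\big[\hat A_k^\top(\hat W_k-\hat c_k)\big]_n.$$

*Step 3.* At each point of the lattice $n^{-1}\mathbb Z^d$, compute
$$\Big(\sum_k\hat\alpha_k\hat V_k^\top\Big)\Big(\sum_k\hat V_k\hat V_k^\top\Big)^{-1}.\tag{6}$$
Symmetrize this matrix and truncate its eigenvalues to $[n^{-\eta},n^\eta]$. Extending the result as a constant on each lattice cell defines $\hat g$.

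*Step 4.* Let $\hat d$ be the length distance of $\hat g$. Following (3), put
$$\hat Z(p,y)=\Big[-\tfrac12\hat g(p)^{-1/2}\int\nabla K_b(p-p')\,\hat d^{\,2}(p',y)\,\mathrm dp'\Big]_n.$$
Using all subjects, let $v_i(t)$ be the weights for $T_{i1}$ with side $h$, and let $\omega_i(s,t)$ be the weights for $(T_{i1},T_{i2})$ with side $h_{\mathcal C}$. With the chart scaled so that $|\mu|\le1$, define
$$\hat\mu(t)\in\underset{p\in n^{-1}\mathbb Z^d,\ |p|\le1}{\arg\min}\Big|\sum_iv_i(t)\hat Z(p,Y_{i1})\Big|,$$
$$\hat{\mathcal C}(s,t)=\sum_i\omega_i(s,t)\,\hat Z(\hat\mu(s),Y_{i1})\,\hat Z(\hat\mu(t),Y_{i2})^\top.\tag{7}$$
The *oracle* $\tilde{\mathcal C}$ is (7) with the true $Z$ and $\mu$.

## 4. Asymptotic properties

Write $\rho(y)=d_g(0,y)$, and fix constants $L,L_0,L_1,\dots$.

**Assumption 4.1.** The metric $g$ is Hadamard, and $\rho(p)\le L$ for $|p|\le2$. For all $y$, all $|p|\le2$ and all $k\ge0$,
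$$|y|+|g(y)^{-1}|+|\{D_yZ(p,y)\}^{-1}|\le e^{L(1+\rho(y))},\qquad |D^kg(y)|+|D^k_{p,y}Z(p,y)|\le e^{L_k(1+\rho(y))}.$$

With suitable constants, this holds in the logarithmic chart for the three SPD metrics of Section 1. Indeed, the derivatives involved are bounded by powers of $|\Sigma|+|\Sigma^{-1}|$, where $\Sigma=e^y$, and this quantity is at most $e^{C(1+\rho)}$. It also holds in normal coordinates on any Hadamard manifold whose curvature has bounded covariant derivatives of each order $k\ge0$, by Gronwall's inequality for the differentiated Jacobi equation.

**Assumption 4.2.**

(a) The errors are $N(0,I)$ in a $g$-orthonormal basis.

(b) $|\mu(t)|\le1$, $\|\mu\|_{C^\beta}\le L$, $|U(t)|\le L$ almost surely, and $\mathcal C(t,t)\succeq I/L$.

(c) For every $F\in C^{\beta+1}(\mathbb R^{3d})$, the function $(t_1,t_2,t_3)\mapsto\mathbf EF(U(t_1),U(t_2),U(t_3))$ has $C^\beta$ norm at most $L\|F\|_{C^{\beta+1}}$.

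(d) For every $y$ and every unit vector $v$, $\max_t|v^\top V_t(y)|\ge e^{-L(1+\rho(y))}$.

Part (c) imposes on three-point distributions the smoothness usually imposed on the covariance. It holds if the paths of $U$ have uniformly bounded $C^\beta$ norms. Part (d) is a quantitative form of the spanning condition in Theorem 2.1(b), and it too is generic.

**Proposition 4.1.** *Under Assumption 4.1, for almost every choice of $2d$ points in the unit ball, there is an $L$ for which every curve through these points satisfies Assumption 4.2(d).*

Let $\mathcal P$ be the class of models satisfying Assumptions 2.1, 4.1 and 4.2.

### 4.1. Metric

**Theorem 4.1.** *For every $\delta>0$, every sufficiently small $\eta>0$ and every fixed $R\ge0$,*
$$\sup_{\mathcal P}\mathbf E\sup_{\rho(y)\le R}|\hat g(y)-g(y)|^2=O\big(n^{-2\beta/(2\beta+1)+\delta}\big).$$

**Theorem 4.2.** *Suppose that $L$ and all $L_k$ exceed a constant depending on $d$ and $\beta$. Then there is $c>0$ such that, for all large $n$,*
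$$\inf_{\tilde g}\sup_{\mathcal P}\mathbf E|\tilde g-g(0)|^2\ge c\,n^{-2\beta/(2\beta+1)},$$
*where the infimum is over all estimators. The same bound holds for the scale-free ratio $g_{11}(0)/g_{22}(0)$, and both bounds hold within the subclass of constant metrics.*

Together these theorems determine the minimax exponent. It does not depend on $d$ because the metrics in $\mathcal P$ are infinitely smooth. The limiting difficulty is to distinguish measurement error from rapid variation of the trajectories.

### 4.2. Mean and covariance functions

**Theorem 4.3.** *For every $\delta>0$ and every sufficiently small $\eta>0$, uniformly over $\mathcal P$ and $s,t\in[0,1]$,*
$$\mathbf E\,d_g^2(\hat\mu(t),\mu(t))+\mathbf E|\hat{\mathcal C}(s,t)-\tilde{\mathcal C}(s,t)|^2=O\big(n^{-2\beta/(2\beta+1)+\delta}\big),\tag{8}$$
$$\mathbf E|\tilde{\mathcal C}(s,t)-\mathcal C(s,t)|^2+\mathbf E|\hat{\mathcal C}(s,t)-\mathcal C(s,t)|^2=O\big(n^{-\beta/(\beta+1)}\big).\tag{9}$$

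For small $\delta$, the bound (8) is of smaller order than (9). Any pointwise limit law of $n^{\beta/(2\beta+2)}(\tilde{\mathcal C}-\mathcal C)$ therefore carries over to $\hat{\mathcal C}$. Integrating (9) bounds the Hilbert–Schmidt error of the covariance operator, which is the input needed for principal component analysis.

One may also read $\hat{\mathcal C}$ in the frame $\hat g^{-1/2}$ at $\hat\mu$ and transport it to the fiber over $(\mu(s),\mu(t))$. This changes its matrix by a term of the order of the errors in $\hat\mu$ and $\hat g$. The pointwise rate thus also holds, in probability, for the bundle loss of Shao, Lin and Yao (2022).

**Remark 4.1.** The rates are proved for fixed $m$, Gaussian errors and nonpositive curvature. For other error laws and for positive curvature we prove only identification. We do not know whether the factor $n^\delta$ can be removed, and we prove no lower bound for the covariance over $\mathcal P$. The estimator uses fourth derivatives of a density on $\mathbb R^{3d}$. It establishes what is attainable, and we make no claim about its finite-sample performance.

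# Supplementary Material

## S.1. Proofs of Main Results

### Proof of Theorem 2.1

The conditional law of three visits is weakly continuous in the times. The two models give the same conditional law for almost all times, and hence for all times. Fix $t$, consider three visits at $(t,t,t)$, and suppress $t$. Primes refer to the second model. Write $F=\mathrm{Exp}_\mu$, and let $Q_u$ be the law of $F(u+\varepsilon)$ for $u\in\bar\Omega$.

*Step 1: the random measures $Q_U$ and $Q'_{U'}$ have the same law.* For bounded Borel $\phi$, let $(\mathcal A\phi)(u)=\int\phi\,\mathrm dQ_u$. Let $\pi$ be the law of $U$.

The range of $\mathcal A$ is dense in $L^2(\pi)$. Indeed, if $\chi$ is orthogonal to it, then $(\chi\pi)*f=0$, because $F$ is injective. The Fourier transform of $\chi\pi$ therefore vanishes near the origin. It is entire, since $U$ is bounded, so $\chi=0$. The same holds for $\mathcal A'$.

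The two-visit laws give $\langle\mathcal A\phi_1,\mathcal A\phi_2\rangle=\langle\mathcal A'\phi_1,\mathcal A'\phi_2\rangle$. Hence there is a unitary map $\mathcal R:L^2(\pi)\to L^2(\pi')$ with $\mathcal R\mathcal A=\mathcal A'$, and $\mathcal R1=1$. The three-visit laws give
$$\langle(\mathcal A\phi)\mathcal A\phi_1,\mathcal A\phi_2\rangle=\langle(\mathcal A'\phi)\mathcal A'\phi_1,\mathcal A'\phi_2\rangle.$$
By density, $\mathcal R$ intertwines multiplication by $\mathcal A\phi$ with multiplication by $\mathcal A'\phi$. Applying this repeatedly to the function $1$ gives
$$\mathbf E\prod_{j\le k}\mathcal A\phi_j(U)=\mathbf E\prod_{j\le k}\mathcal A'\phi_j(U')\qquad\text{for every }k.$$
Bounded random vectors are determined by their moments, so the claim follows.

*Step 2: the latent variables are linearly related.* The map $u\mapsto Q_u$ is continuous and injective on the compact set $\bar\Omega$, so its image is the support of the law of $Q_U$. By Step 1 there is a homeomorphism $\psi:\bar\Omega\to\bar\Omega'$ with $Q_u=Q'_{\psi(u)}$, and $\psi(U)$ has the law of $U'$.

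Hellinger distance is invariant under $F$. By Plancherel's identity, its square between $Q_u$ and $Q_v$ is
$$\|\sqrt f(\cdot-u)-\sqrt f(\cdot-v)\|_2^2=(1+o(1))(u-v)^\top\mathcal I(u-v)\qquad\text{as }u-v\to0.$$
Here $\mathcal I=\int(D\sqrt f)^\top D\sqrt f$ is positive definite, since a nonzero $L^2$ function cannot be constant along a direction. The same expansion holds in the second model. Thus $\psi$ and $\psi^{-1}$ preserve lengths of curves for the Euclidean structures $\mathcal I$ and $\mathcal I'$.

By invariance of domain, $\psi(\Omega)$ is open. So $\psi$ is a local Euclidean isometry, and it is affine on the connected set $\Omega$. Since $U$ and $U'$ are centered, $\psi$ is an invertible linear map.

*Step 3: the exponential maps agree.* On the connected open set $\Omega+P=\bar\Omega+P$, define the smooth injection $\Phi=\psi^{-1}\circ F'^{-1}\circ F$. Let $\bar f$ be the density of $\psi^{-1}\varepsilon'$. For $u\in\Omega$, the vector $\Phi(u+\varepsilon)$ has density $\bar f(\cdot-u)$. By continuity,
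$$f(z-u)=\bar f(\Phi(z)-u)\,|\det D\Phi(z)|,\qquad z\in\Omega+P,\ u\in\Omega.$$
Where $z-u\in P$, take logarithms. Differentiate twice in $u$, and also once in each of $u$ and $z$. Comparing the two identities gives
$$(D^2\log f)(z-u)\,\{D\Phi(z)-I\}=0.$$
For each $z$, the admissible points $z-u$ form a nonempty open subset of $P$. Assumption 2.2(c) therefore gives $D\Phi=I$. Both $U+\varepsilon$ and $\Phi(U+\varepsilon)$ are centered, so $\Phi$ is the identity.

We have shown that $F=F'\circ\psi$ on $\Omega+P$. Evaluating at $0$ gives $\mu=\mu'$, and differentiating at $0$ shows that $\psi$ is the identity. Hence the exponential maps agree, as do the laws of $U(t)$ and $\varepsilon(t)$, the sets $\mathcal D_t$ and the fields $V_t$. The tensor $\mathcal C(s,t)$ is the expected tensor product of the logarithms of two distinct visits at $s$ and $t$, so it also agrees.

*Step 4: the geometry.* The difference of the two connections is a symmetric bilinear map $S_y:T_y\mathcal M\times T_y\mathcal M\to T_y\mathcal M$. By (1), $S_y(v,v)=0$ for $v\in\mathcal V(y)$. Under the condition in (a), every component of $S_y$ vanishes. If this holds on a dense subset of $\mathcal G$, then $S=0$ on $\mathcal G$, and so $\nabla g'=0$. The self-adjoint endomorphism $g^{-1}g'$ is then parallel. Its eigenvalues are constant and its eigenspaces are holonomy invariant, which proves (a).

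For (b), the common covariance of $\varepsilon(t)$ determines $g_{\mu(t)}/\sigma^2$. By the Gauss lemma in (1), the covectors $g_y(v,\cdot)/\sigma^2$ and $g'_y(v,\cdot)/\sigma'^2$ agree for all $v\in\mathcal V(y)$. These vectors span $T_y\mathcal M$. ∎

### Proof of Proposition 2.1

Let $\Delta$ and $\Delta'$ be the Laplacians of two metrics giving the same two-visit law. By continuity we may take both visits at $t$, which gives
$$\mathbf E|e^\Delta f(X(t))|^2=\mathbf E|e^{\Delta'}f(X'(t))|^2.$$
Take $t$ at which $X(t)$ has a density bounded below, and let $\|\cdot\|$ be the $L^2$ norm of a fixed smooth volume. The Sobolev inequality and the spectral theorem give, for each fixed $\kappa\in(0,1)$,
$$\|e^\Delta f\|\le C\|e^{\Delta'}f\|_\infty\le C_\kappa\|e^{\kappa\Delta'}f\|.$$

Let $f$ be a finite sum of eigenfunctions of $\Delta'$. The map $z\mapsto e^{z\Delta}e^{-z\kappa\Delta'}f$ is bounded and continuous on $0\le\operatorname{Re}z\le1$ and holomorphic inside. Its norm is at most $C_\kappa\|f\|$ on both boundary lines, since $e^{is\Delta}$ and $e^{is\Delta'}$ are unitary for equivalent norms. The three-lines theorem and density yield
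$$\|e^{\theta\Delta}f\|\le C_\kappa\|e^{\theta\kappa\Delta'}f\|,\qquad0\le\theta\le1,\ f\in L^2.$$

Take $f_k=ae^{ik\phi}$, with $a$ and $\phi$ smooth and real. The function $u(s)=e^{-s|\mathrm d\phi|_g^2}f_k$ satisfies $\partial_su-k^{-2}\Delta u=O(1/k)$ for bounded $s$. By Duhamel's formula, $\|e^{s\Delta/k^2}f_k-u(s)\|\to0$, and similarly for $\Delta'$. Put $\theta=s/k^2$, let $k\to\infty$, and then concentrate $a$ at a point. This gives $e^{-s|\mathrm d\phi|_g^2}\le C_\kappa e^{-s\kappa|\mathrm d\phi|_{g'}^2}$. Letting $s\to\infty$ and then $\kappa\to1$ shows that $|\mathrm d\phi|_g\ge|\mathrm d\phi|_{g'}$. By symmetry, $g=g'$. ∎

### Proof of Proposition 3.1

Let $\varphi$ be the standard Gaussian density, $J_t=|\det DZ_t|$ and $z_j=Z_t(y_j)$. Since $\varphi(z-u)=\varphi(z)e^{z^\top u-|u|^2/2}$,
$$q_t(y_1,y_2,y_3)=\varphi(z_1)\varphi(z_2)J_t(y_1)J_t(y_2)\,H(z_1+z_2,y_3),\tag{S.1}$$
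where $H=b^{-1}\mathbf E[1_{|T-t|\le b}H_T]$ and
$$H_s(w,y_3)=J_s(y_3)\,\mathbf E\big[e^{w^\top U(t)-|U(t)|^2}\varphi(Z_s(y_3)-U(s))\big].$$
Put $\Theta=D_w\nabla_{y_3}\log H$. At $(y,0,0)$ we have $\ell_{31}=\Theta\,DZ_t(y)$ and $\ell_{32}=\Theta B$. Thus $A=B^{-1}DZ_t$ and $\nabla\log|\det A|=\nabla\log J_t$. Furthermore,
$$\ell_1-\nabla\log J_t(y)=DZ_t(y)^\top\{\nabla_w\log H-Z_t(y)\},$$
$$\ell_2-\nabla\log J_t(0)=B^\top\{\nabla_w\log H-Z_t(0)\}.$$
The term $\nabla_w\log H$ cancels in (4). What remains is $W=B^\top Z_t+c_t$, with $c_t=\nabla\log J_t(0)-B^\top Z_t(0)$.

Since $\mathbf EZ_t(Y(t))=0$, we have $c_t=\mathbf EW(Y(t))$. Finally, $G^{-1}(W-c_t)=(DZ_t)^{-1}Z_t=V_t$, and
$$A^\top(W-c_t)=DZ_t^\top Z_t=\tfrac12\nabla d_g^2(\mu(t),\cdot)=gV_t.\qquad∎$$

### Proof of Proposition 4.1

Write $V(p,y)=-\mathrm{Log}_yp=(D_yZ)^{-1}Z$. Equality of the mixed derivatives of $d_g^2/2$ gives
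$$g(y)D_pV=-\{g(p)^{1/2}D_yZ\}^\top.$$
Let $k\ge1$ and $\rho(y)\le k$. By Assumption 4.1, $V$, $D_yV$ and $(D_pV)^{-1}$ are bounded by $e^{Ck}$. If $p$ is uniform on the unit ball, then $V(p,y)$ has density at most $e^{Ck}$, supported in a ball of radius $e^{Ck}$. Hence
$$\Pr\{|v^\top V(p,y)|\le2a\}\le ae^{Ck}$$
for every unit vector $v$ and every $a\in(0,1)$.

The set $\{\rho\le k\}\times\mathbb S^{d-1}$ has a net of mesh $ae^{-Ck}$ with at most $a^{-(2d-1)}e^{C'k}$ points. By Lemma S.2(a), moving to the net changes $v^\top V$ by at most $a$. For independent uniform points $p_1,\dots,p_{2d}$, a union bound gives
$$\Pr\Big\{\inf_{\rho(y)\le k,\,|v|=1}\max_i|v^\top V(p_i,y)|<a\Big\}\le ae^{C''k}.$$
Take $a=e^{-(C''+1)k}$. By the Borel–Cantelli lemma, almost surely this event fails for all $k$ beyond some $k_0$. For a given $y$, use $k=\max(k_0,\lceil\rho(y)\rceil)$. ∎

### Proof of Theorem 4.1

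We first fix notation for this proof, the proof of Theorem 4.3 and Section S.2. Put
$$r=n^{-\beta/(2\beta+1)},\quad N=nh^2,\quad R_n=\sqrt{2\log(1/r)},\quad\mathcal B_n=\{\rho\le R_n\},\quad\lambda(y)=e^{\rho(y)^2/2}.$$
Then $1\le\lambda\le1/r$ on $\mathcal B_n$, and $e^{CR_n}=n^{o(1)}$ for every fixed $C$.

We write $u\lesssim v$ if $u\le n^{C_d\eta}v$ for all large $n$, uniformly over $\mathcal P$, with $C_d$ depending only on $d$. The threshold for $n$ may depend on $\eta$, on the class and on any moment order in use. Since $\beta\ge1$,
$$h^\beta\le r,\qquad(nh)^{-1/2}\lesssim r,\qquad N^{-1}\lesssim r\lesssim N^{-1/2}.$$

We condition on all $(T_{i1},T_{i2})$, on the event of Lemma S.1, and write $\|\cdot\|_\nu$ for the conditional $L^\nu$ norm. For $1\le\lambda\le1/r$, call $\hat\theta$ *$\lambda$-accurate* for $\theta$ if
$$|\mathbf E\hat\theta-\theta|\lesssim\lambda r,\qquad\|\hat\theta-\theta\|_\nu\lesssim(\lambda/N)^{1/2}\quad\text{for every }\nu\ge2.$$
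In Steps 1 and 2 we fix $t=t_k$ and omit $k$.

*Step 1: the local quantities.* Let $y\in\mathcal B_n$ and $\lambda=\lambda(y)$. Let $\theta$ and $\hat\theta$ collect the derivatives of orders $0,\dots,4$ of $q_t$ and $\hat q$ at $(y,0,0)$. In both vectors, divide every entry by the true value $q_t(y,0,0)$.

By Lemma S.3, this value is at least $n^{-o(1)}/\lambda$. By Lemma S.2, on the support of the kernels the three-visit density and the derivatives used below are at most $n^{o(1)}/\lambda$. In particular, $|\theta|\le n^{o(1)}$.

Expand in the first two times and use polynomial reproduction. Then expand in space and use the vanishing moments of $K$. This gives
$$|\mathbf E\hat\theta-\theta|\lesssim h^\beta+n^{-2}\lesssim r.$$

Each derivative of $\hat q$ is a sum of at most $CN$ independent terms. Each term has size $\lesssim1/N$ and is nonzero with probability $\lesssim1/\lambda$. Rosenthal's inequality bounds the $L^\nu$ norm of the centered sum by
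$$\lesssim N^{-1}\{(N/\lambda)^{1/2}+(N/\lambda)^{1/\nu}\}\lesssim(N\lambda)^{-1/2}.$$
Hence $\hat\theta$ is $\lambda$-accurate.

By (4), $(A,W,G)(y)$ is a fixed rational function of $\theta$, homogeneous of degree zero. Its denominators vanish only where $q_t$, $\det\ell_{32}$ or $\det\ell_{31}$ vanishes. By Lemma S.3, this function and its first two derivatives are at most $n^{o(1)}$ on a ball of radius $n^{-o(1)}$ about $\theta$. Truncation is inactive there. Lemma S.4 shows that $(\hat A,\hat W,\hat G)(y)$ is $\lambda(y)$-accurate.

*Step 2: the center.* Put $e_W=\hat W-W$. Before truncation,
$$\hat c-c_t=\sum_iv_i\{W(Y_{i1})-c_t\}+\sum_iv_ie_W(Y_{i1}).$$
We have $|W|\le C(1+\rho)$ and $|e_W|\lesssim1+\rho$ everywhere. By Lemmas S.1 and S.2 and the Marcinkiewicz–Zygmund inequality, the first sum has mean $O(h^\beta)$ and $L^\nu$ norm $O(r)$.

Given the first half of the sample, the centered part of the second sum likewise has norm $\lesssim r$. Its conditional mean is $\int e_W\varpi$, where $\varpi=\sum_iv_ip_{T_{i1}}$ depends only on the design and $|\varpi|\le C\bar p$. Here $p_s$ is the density of $Y(s)$ and $\bar p$ is the envelope of Lemma S.2. Step 1, Minkowski's inequality and Lemma S.2(c) give
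$$\Big|\mathbf E\int e_W\varpi\Big|\lesssim r\int_{\mathcal B_n}\lambda\bar p+\int_{\mathcal B_n^c}(1+\rho)\bar p\lesssim r,$$
$$\Big\|\int e_W\varpi\Big\|_\nu\lesssim N^{-1/2}\int_{\mathcal B_n}\lambda^{1/2}\bar p+r\lesssim N^{-1/2}.$$
Since $c_t$ is bounded, Lemma S.4 shows that the truncated $\hat c$ is $1$-accurate.

Also $|G(y)^{-1}|\le n^{o(1)}$ on $\mathcal B_n$. A further application of Lemma S.4 shows that $\hat V\hat V^\top$ and $\hat\alpha\hat V^\top$ are $\lambda(y)$-accurate for $V_tV_t^\top$ and $gV_tV_t^\top$.

*Step 3: pooling over time.* Define
$$S=h\sum_kV_{t_k}V_{t_k}^\top,\qquad\hat S=h\sum_k\hat V_k\hat V_k^\top,\qquad\hat M=h\sum_k\hat\alpha_k\hat V_k^\top.$$
Different indices $k$ use disjoint sets of subjects, so the summands are conditionally independent. The Marcinkiewicz–Zygmund inequality gives, on $\mathcal B_n$,
$$\|\hat S-S\|_\nu+\|\hat M-gS\|_\nu\lesssim\lambda r+(h\lambda/N)^{1/2}\lesssim\lambda r.$$
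There are at most $n^{d+1}$ lattice points in $\mathcal B_n$. Apply Markov's inequality with $\nu\eta\ge d+6$, at the cost of a factor $n^\eta$. We obtain an event $\mathcal E$, contained in the event of Lemma S.1 and of unconditional probability at least $1-n^{-4}$, on which
$$|\hat S-S|+|\hat M-gS|\le n^{C_d\eta}\lambda r\tag{S.2}$$
at all these points.

On $\mathcal B_n$, the map $t\mapsto V_t(y)$ has Lipschitz constant $n^{o(1)}$. By Assumption 4.2(d), for each unit $v$ a fraction at least $n^{-o(1)}$ of the midpoints satisfy $|v^\top V_{t_k}|\ge n^{-o(1)}$. Thus $|S^{-1}|\le n^{o(1)}$.

Suppose that the right side of (S.2) is at most $n^{-\eta}$. Then $|\hat S^{-1}|\le n^{o(1)}$, and
$$|\hat M\hat S^{-1}-g|=|(\hat M-g\hat S)\hat S^{-1}|\lesssim\lambda r.$$
Symmetrization followed by eigenvalue truncation is the Frobenius projection onto a convex set containing $g(y)$, so it does not increase this error. If instead the right side of (S.2) exceeds $n^{-\eta}$, then $|\hat g-g|\lesssim1\lesssim\lambda r$.

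Passing from a lattice point to its cell changes $g$ by $\lesssim1/n$ and $\rho$ by at most one. We conclude that, on $\mathcal E$,
$$|\hat g(y)-g(y)|\lesssim\lambda(y)\,r\qquad\text{whenever }\rho(y)\le R_n-1.\tag{S.3}$$
For $\rho\le R$, both $\lambda$ and $g$ are bounded, and $|\hat g|\lesssim1$ always. The risk is therefore $\lesssim r^2+n^{-4}$. Since $C_d$ does not depend on $\eta$, the theorem follows for small $\eta$. ∎

### Proof of Theorem 4.2

Take the uniform design, $\mu(t)=(t,t^2,\dots,t^d)/d$, and $\xi$ uniform on the unit ball. Choose a smooth $\chi$ supported in $[-1,1]$ with $\sum_k\chi^2(\cdot-k)=1$. With independent fair signs $\zeta_k$, also independent of $\xi$, put
$$S(t)=\sum_k\zeta_k\chi(t/h-k),\qquad a^2=c_0h^\beta,$$
where $c_0\le1/4$ is small. Then $|S|\le\sqrt2$ and $\mathbf ES(t)^2=1$. Consider two models:

- Model 0 has $g=\mathrm{diag}\{(1+a^2)^{-1},1,\dots,1\}$ and $X(t)=\mu(t)+\xi$.
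- Model 1 has $g=I$ and $X(t)=\mu(t)+\xi+aS(t)e_1$.

In each, the coordinate errors are $N(0,g^{-1})$.

Both models belong to $\mathcal P$. Assumption 4.2(d) holds because the oscillation of $v^\top\mu$ is bounded below over unit vectors $v$. The only other condition needing an argument is 4.2(c) in Model 1. A time derivative of order between $1$ and $\beta$ is a sum of terms
$$\mathbf E\Big[\partial^lF(U(t_1),U(t_2),U(t_3))\prod_{j=1}^laS^{(i_j)}(t_{k_j})\Big],\qquad\sum_ji_j\le\beta.$$
If $l\ge2$, such a term is $O(a^2h^{-\beta}\|F\|_{C^{\beta+1}})$. If $l=1$, subtract $\partial F(\xi,\xi,\xi)$, which is independent of the centered variable $S^{(i_1)}$. This gains a factor $a$ and gives the same bound.

To bound the divergence, reveal $\xi$ and condition on the times. After subtracting $\mu(T_j)+\xi$, only the first coordinates of the $m$ visits differ between the models. They have the laws of $a\mathbf S+\mathbf Z$ and $a\mathbf S'+\mathbf Z$, where $\mathbf S=(S(T_j))_j$ and $\mathbf S',\mathbf Z$ are independent standard Gaussian vectors.

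Relative to $N(0,I_m)$, the first law has density $\sum_\gamma a^{|\gamma|}\mathbf E\mathbf S^\gamma\,\mathrm{He}_\gamma/\gamma!$, where $\mathrm{He}_\gamma$ are the Hermite polynomials. The second has the analogous density, which is at least $2^{-m/2}$. By orthogonality,
$$\chi^2\le2^{m/2}\sum_\gamma a^{2|\gamma|}\frac{(\mathbf E\mathbf S^\gamma-\mathbf E\mathbf S'^\gamma)^2}{\gamma!}.$$
Here $(\mathbf E\mathbf S^\gamma)^2\le2^{|\gamma|}$ and $(\mathbf E\mathbf S'^\gamma)^2\le\gamma!$.

The first moments always agree, so $\chi^2\le Ca^4$. If all times are at least $2h$ apart, the entries of $\mathbf S$ are independent and symmetric with unit variance. Moments then agree through degree three, and $\chi^2\le Ca^8$. The remaining designs have probability $O(h)$.

The Kullback–Leibler divergence between the two samples is therefore at most
$$Cn(ha^4+a^8)\le Cc_0^2\,n(h^{2\beta+1}+h^{4\beta})\le C'c_0^2.$$
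For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/2$. Both $g_{11}$ and $g_{11}/g_{22}$ differ between the models by at least $a^2/2\asymp r$. Le Cam's two-point argument (Tsybakov, 2009, Chapter 2) completes the proof. ∎

### Proof of Theorem 4.3

*Step 1: distances and logarithms.* Work on $\mathcal E$. Let $|p|\le2$ and $\rho(y)\le R_n-2L-1$. The closed $g$-ball about $p$ of radius $d_g(p,y)$ lies in $\{\rho\le\rho(y)+2L\}$. By (S.3), on this ball
$$(1-\vartheta)g\preceq\hat g\preceq(1+\vartheta)g,\qquad\vartheta\lesssim\lambda(y)r.$$
The $g$-geodesic from $p$ to $y$ gives $\hat d^{\,2}\le(1+\vartheta)d_g^2$. Conversely, every path from $p$ to $y$ has $g$-length at least $d_g(p,y)$ by the time it first meets the boundary of the ball. Thus $\hat d^{\,2}\ge(1-\vartheta)d_g^2$, whatever $\hat g$ is outside the ball. Consequently
$$|\hat d^{\,2}(p,y)-d_g^2(p,y)|\lesssim\lambda(y)r.$$

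Convolution with $\nabla K_b$ multiplies this error by at most $C/b$. By (3) and Assumption 4.1, the smoothing bias of $\nabla_pd_g^2$ is $\lesssim n^{-2}$. Also $|\hat g(p)^{-1/2}-g(p)^{-1/2}|\lesssim r$ by (S.3). For the remaining $y$, use truncation and $|Z(p,y)|\le\rho(y)+L$. Altogether, on $\mathcal E$,
$$\sup_{|p|\le1}|\hat Z(p,y)-Z(p,y)|\lesssim e_n(y):=\begin{cases}\lambda(y)r,&\rho(y)\le R_n-2L-1,\\1+\rho(y),&\text{otherwise.}\end{cases}\tag{S.4}$$
Since $e_n\le1+\rho$, Lemma S.2(c) gives
$$\int(e_n+e_n^2)(1+\rho)^2\bar p\lesssim r.\tag{S.5}$$
The envelope $e_n$ is nonrandom, so (S.4) may be evaluated at the observations used to construct $\hat g$.

*Step 2: the mean.* Let $\Lambda(p)=\mathbf EZ(p,Y(t))$. Then $|\Lambda(p)|$ is the $g$-norm of the gradient of $\mathbf Ed_g^2(p,Y(t))/2$. This function has Hessian at least $g$, and $\Lambda(\mu(t))=0$. Hence, for $|p|\le1$,
$$|\Lambda(p)|\ge d_g(p,\mu(t))\ge c|p-\mu(t)|.$$

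Put $\Xi=\sup_{|p|\le1}|\sum_iv_i(t)\hat Z(p,Y_{i1})-\Lambda(p)|$. On $\mathcal E$, replacing $\hat Z$ by $Z$ costs $\lesssim\sum_i|v_i(t)|e_n(Y_{i1})$. By (S.5), this sum has mean $\lesssim r$ and variance $\lesssim r/(nh)$.

With $Z$ in place, the bias is $O(h^\beta)$ uniformly in $p$, by Lemmas S.1 and S.2. Each $p$-derivative of order at most $d$ of the centered sum has variance $O(1/(nh))$ on $|p|\le2$. The Sobolev inequality bounds the expected squared supremum by the same order. Thus $\|\Xi1_{\mathcal E}\|_2\lesssim r$.

The function $\Lambda$ is Lipschitz, and an admissible lattice point lies within $C/n$ of $\mu(t)$. By the definition of $\hat\mu$, we get $|\Lambda(\hat\mu(t))|\le2\Xi+C/n$. Since $d_g(\hat\mu,\mu)\le2L$ always, $\mathbf Ed_g^2(\hat\mu(t),\mu(t))\lesssim r^2$.

*Step 3: the covariance.* For $y\in\mathcal B_n$, the map $p\mapsto Z(p,y)$ has Lipschitz constant $n^{o(1)}$ on the unit ball. Consider separately whether both observations fall in the first case of (S.4). On $\mathcal E$, this gives
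$$|\hat{\mathcal C}-\tilde{\mathcal C}|\lesssim|\hat\mu(s)-\mu(s)|+|\hat\mu(t)-\mu(t)|+\sum_i|\omega_i|\{e_n(Y_{i1})+e_n(Y_{i2})\}\prod_{j=1}^2\{1+\rho(Y_{ij})\}.$$
By (S.5) and Lemma S.2(b), the last sum has mean $\lesssim r$ and variance $\lesssim r/(nh_{\mathcal C}^2)\lesssim r^2$.

For every design, $|\hat{\mathcal C}|\lesssim1$ and $\|\tilde{\mathcal C}\|_4\le C\log n$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes $\lesssim n^{-2}$ to the mean squared difference. This proves (8).

Finally, the function
$$(u,v)\mapsto\mathbf E\{Z_s(Y_{11})Z_t(Y_{12})^\top\mid T_{11}=u,\ T_{12}=v\}$$
has bounded $C^\beta$ norm by Lemma S.2(b), and it equals $\mathcal C(s,t)$ at $(s,t)$. On the event of Lemma S.1, the oracle therefore has squared bias $O(h_{\mathcal C}^{2\beta})$ and variance $O(1/(nh_{\mathcal C}^2))$. The complementary event is negligible. This proves (9) for $\tilde{\mathcal C}$. The bound for $\hat{\mathcal C}$ follows from (8) with $\delta<2\beta/(2\beta+1)-\beta/(\beta+1)$. ∎

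## S.2. Technical Lemmas

The following statements hold uniformly over $\mathcal P$.

**Lemma S.1 (weights).** *With probability at least $1-\exp(-n^c)$, for some $c>0$ and all large $n$, all weights in Section 3 have the following properties. They reproduce polynomials of degree less than $\beta$. In dimension $l\in\{1,2\}$ with cell side $\bar h$, they vanish outside the cell of the target, at most $Cn\bar h^l$ of them are nonzero, and each is bounded by $C/(n\bar h^l)$.*

*Proof.* Let $u$ be the vector of monomials of degree less than $\beta$, rescaled to a cell. Let $\Gamma=(n\bar h^l)^{-1}\sum u(T_i)u(T_i)^\top$, summed over the design points in the cell. The eigenvalues of $\mathbf E\Gamma$ are bounded away from zero and infinity.

In every case used, $n\bar h^l$ grows as a positive power of $n$. Bernstein's inequality and a union bound over cells give the same eigenvalue bounds for $\Gamma$, up to a factor two. One diagonal entry of $\Gamma$ controls the number of points, and the weights are $(n\bar h^l)^{-1}u(\tau)^\top\Gamma^{-1}u(T_i)$. ∎

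**Lemma S.2 (envelopes).**

(a) *The set $\{\rho\le R\}$ has Lebesgue measure at most $e^{C(1+R)}$. If $\rho(y)\le R$ and $|y'-y|\le e^{-C(1+R)}$, then $|\rho(y')-\rho(y)|\le1$.*

(b) *The joint density of $l\le3$ visits is bounded by $\prod_{j\le l}\bar p(y_j)$, where $\bar p=e^{-\rho^2/2+C(1+\rho)}$. So are its derivatives of order at most $\beta$ in the times and of any fixed order in space, with $C$ depending on that order.*

(c) *For every fixed $c\ge0$,*
$$\int_{\mathcal B_n}\lambda e^{c\rho}\bar p\le n^{o(1)},\qquad\int_{\rho>R_n-c}e^{c\rho}\bar p\le n^{o(1)}r.$$

*Proof.* The volume bound follows from $|y|\le e^{L(1+\rho(y))}$. Along the segment from $y$ to $y'$, we have $|g|\le e^{L_0(R+2)}$ until $\rho$ has changed by one. For large $C$, the segment is too short for such a change. This proves (a).

For (b), the density equals
$$\prod_jJ_{t_j}(y_j)\cdot\mathbf E\prod_j\varphi(z_j-U(t_j))\qquad\text{at }z_j=Z_{t_j}(y_j).$$
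Apply Assumption 4.2(c) to $\prod_j\varphi(z_j-\cdot)$ and its $z$-derivatives, multiplied by a fixed cutoff equal to one on the range of $U$. The required derivatives of the expectation are then bounded by $\prod_je^{-|z_j|^2/2+C(1+|z_j|)}$. Since $\big||Z_t(y)|-\rho(y)\big|\le L$, the chain rule and Assumption 4.1 give (b).

Part (c) follows from (a) by summing over shells $k\le\rho<k+1$, using $e^{-R_n^2/2}=r$. ∎

**Lemma S.3 (nondegeneracy).** *For $y\in\mathcal B_n$ and large $n$, at the point $(y,0,0)$,*
$$q_t\ge n^{-o(1)}/\lambda(y),\qquad|\ell_{31}^{-1}|+|\ell_{32}^{-1}|\le n^{o(1)}.$$

*Proof.* We use (S.1) with $w=Z_t(y)+Z_t(0)$, so that $|w|\le R_n+2L$. Boundedness of $U$ gives $H_s(w,0)\ge e^{-C(1+|w|)}$. Also $b^{-1}\Pr(|T-t|\le b)$ is bounded away from zero and infinity, and $J_t(y)\ge n^{-o(1)}$. This proves the first claim.

By Assumptions 4.1 and 4.2(b,c), at $y_3=0$ the function $H_s$ and its first two derivatives in $(w,y_3)$ are bounded and Lipschitz in $s$, with constants $e^{C(1+|w|)}$. Therefore
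$$\Theta=D_w\nabla_{y_3}\log H_t+O(b\,n^{o(1)})=B^\top\Sigma_w+O(n^{-\eta+o(1)}).$$
Here $\Sigma_w$ is the covariance of $U(t)$ after tilting its law by $\exp\{(w+Z_t(0))^\top u-3|u|^2/2\}$. The normalized tilt is at least $e^{-C(1+|w|)}$, so
$$\Sigma_w\succeq e^{-C(1+|w|)}\mathcal C(t,t)\succeq n^{-o(1)}I.$$
Hence $|\Theta^{-1}|\le n^{o(1)}$. The second claim follows from $\ell_{31}=\Theta\,DZ_t(y)$ and $\ell_{32}=\Theta B$. ∎

**Lemma S.4 (smooth transformations).** *Let $\hat\theta$ be $\lambda$-accurate for $\theta$. Let $\Psi$ be a Borel map with $|\Psi|\lesssim1$. Suppose that $\Psi$ is $C^2$ on a ball about $\theta$ of radius $a$, with $1/a\lesssim1$ and with first and second derivatives $\lesssim1$ there. Then $\Psi(\hat\theta)$ is $\lambda$-accurate for $\Psi(\theta)$.*

*Proof.* Use Taylor's formula inside the ball and boundedness outside it. For every $v$,
$$|\Psi(v)-\Psi(\theta)|\lesssim|v-\theta|,\qquad|\Psi(v)-\Psi(\theta)-D\Psi(\theta)(v-\theta)|\lesssim|v-\theta|^2.$$
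The first inequality gives the moment bounds. The second shows that the bias is $\lesssim\lambda r+\lambda/N\lesssim\lambda r$. ∎
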